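# A Sharp Separation Threshold for Computing Kernel k-means and Kernel k-center under Non-parametric Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel clustering recovers a non-parametric mixture in polynomial time once the components are more than four cluster radii apart in feature space. At smaller separation the optimum of kernel k-means or kernel k-center may still be the true clustering, but these optima are NP-hard to compute in general. We determine how far the constant 4 can be lowered before computation becomes the obstacle. The answer is $2\sqrt3\approx3.464$ for both objectives. For every smaller constant we construct planar mixtures that both objectives recover exactly from polynomially many samples, while no polynomial-time algorithm can guarantee a misclassification rate of $1/4-\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$. Above $2\sqrt3$, a single algorithm based on perfect matching does at least as well as every separated partition, for any kernel and any objective that is a sum or maximum of cluster costs. For ordinary Euclidean k-means and k-center, the same constant separates exact solvability from hardness of approximation.

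## 1 INTRODUCTION

Kernel methods allow clustering to be analyzed without a parametric model for the clusters. Some separation must then be assumed, because a distribution can be written as a mixture in many ways (Schiebinger et al., 2015; Aragam et al., 2020). Vankadara et al. (2021) compare the distance between components, in maximum mean discrepancy (MMD), with the largest cluster radius. They prove that kernel linkage, farthest-first k-means and kernel k-center recover the planted partition when this ratio exceeds 4. They also prove that the first two algorithms need the constant 4.

Their two remaining procedures, kernel k-means and kernel k-center, are defined as exact optima of NP-hard problems. These optima can be correct at ratios below 4, where the two efficient algorithms fail. How much of this advantage can a polynomial-time algorithm retain?

Separation below 4 has been studied mainly in the stochastic ball model. Convex relaxations succeed there at separation $3.75$ (Nellore and Ward, 2015), at $3.29$ (Del Pia and Ma, 2023), and at smaller values in high dimension (Awasthi et al., 2015). These guarantees use symmetry of the distributions inside the balls and comparable cluster sizes. For arbitrary distributions, the best constant we know of is 4, obtained by thresholding distances. Li and Cao (2026) study when a separated partition is optimal, which is a different question from finding it. Balcan et al. (2016) obtain a sharp computational threshold for k-center under another assumption, perturbation resilience in general metrics. Both k-center and k-means are NP-hard in the plane (Megiddo and Supowit, 1984; Feder and Greene, 1988; Mahajan et al., 2012), but those reductions do not aim to make the optimal clusters well separated.

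### 1.1 Contributions

**Limits of efficient kernel clustering.**

1. We prove an **impossibility result for all polynomial-time algorithms** at every separation below $2\sqrt3$. It holds for the Gaussian kernel in the plane, with nearly equal weights, on mixtures that exact kernel k-means and exact kernel k-center both recover.
2. We show that below $2\sqrt3$ both objectives are **NP-hard to approximate**.

**Separated clustering as a matching problem.**

3. We construct one hierarchy from the kernel matrix such that every $2\sqrt3$-separated partition arises by **pairing blocks at one of its levels**.
4. This gives a **polynomial-time algorithm that matches the lower bound**, together with consistency guarantees for clustering and for estimating the mixing measure.

Several ideas are borrowed. Chains of points joined at $120^\circ$ come from the planar reductions above, in particular that of Feder and Greene (1988). The use of parsimonious reductions to make the optimum unique follows Balcan et al. (2016). Our k-means estimate is a linear programming dual certificate of the kind used by Awasthi et al. (2015). Nagarajan et al. (2020) approximate Euclidean k-supplier by edge cover, using the fact that a unit ball contains no three points pairwise more than $\sqrt3$ apart. That fact is one half of our Lemma 1. Bandyapadhyay et al. (2019) use matchings to approximate colorful k-center on separated instances.

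## 2 FORMAL SETTING AND BACKGROUND

A mixing measure $\Lambda=\sum_{k=1}^K\lambda_k\delta_{\gamma_k}$ has positive weights $\lambda_k$ and absolutely continuous components $\gamma_k$ on $\mathbb R^d$. We observe an i.i.d. sample $x_1,\dots,x_n$ from $\sum_k\lambda_k\gamma_k$. The number $K$ is part of the input.

**Planted partition.** A $K$-partition divides $[n]$ into $K$ nonempty clusters, and labels are ignored. The planted partition $\sigma^*$ groups the points by the component that generated them. For two partitions of the same set, let $\operatorname{dist}(\sigma,\sigma')$ be the least number of points whose deletion makes them equal. This is a metric, and it can be computed by bipartite matching. The misclassification rate of $\sigma$ is $\operatorname{dist}(\sigma,\sigma^*)/n$.

**Background on kernels.** A positive definite kernel $g$ gives feature vectors $z_i$ in a Hilbert space $\mathcal H$, with $\langle z_i,z_j\rangle=g(x_i,x_j)$. We write $\bar z_A$ for their mean over $A\subseteq[n]$. The Gaussian kernel of bandwidth $\eta$ is $g_\eta(x,y)=\exp(-\|x-y\|^2/\eta)$.

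**Definition 2.1 (Separation).** A $K$-partition $\sigma$ is *$c$-separated* if there are $r\ge0$ and centers $a_1,\dots,a_K\in\mathcal H$ such that
$$\|z_i-a_{\sigma(i)}\|\le r\quad\text{for all } i,\qquad \|a_k-a_l\|>cr\quad\text{for all } k\ne l .$$
It is *$c$-separated about its means* if the centers can be taken to be the cluster means.

Our algorithm needs only the first notion. Our lower bounds satisfy the second.

To compare with Vankadara et al. (2021), fix $\zeta>0$ and let $\rho$ be the MMD for $g_\zeta$. Let $\psi_i=N(x_i,\beta^2I)$, where $\beta\to0$ and $n\beta^d/\log n\to\infty$. Let $\widehat\gamma_k$ be the average of the $\psi_i$ over the $k$th planted cluster. Their condition is the case $c=4$ of the following: for some $\epsilon>0$,
$$\mathbb P\Big(\min_{k\ne l}\rho(\gamma_k,\gamma_l)>c\,\max_i\rho(\psi_i,\widehat\gamma_{\sigma^*(i)})+\epsilon\Big)\longrightarrow1. \tag{1}$$
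By their Lemma 1, the distances $\rho(\psi_i,\psi_j)$ are a common multiple of the feature distances for $g_{4\beta^2+\zeta}$. Also $\rho(\widehat\gamma_k,\gamma_k)\to0$ in probability. Hence (1) implies that, for this kernel, $\sigma^*$ is $c$-separated about its means with probability tending to one.

**Computation.** Upper bounds count arithmetic operations and comparisons on kernel values. For rational kernel matrices they are also polynomial in the bit model. Lower bounds are in the bit model, with sample coordinates given to any polynomial precision.

## 3 THE THRESHOLD FOR EFFICIENT KERNEL CLUSTERING

**Algorithms.** Call an objective *decomposable* if it has the form
$$\Phi(\sigma)=\sum_{A\in\sigma}\varphi(A)\qquad\text{or}\qquad\Phi(\sigma)=\max_{A\in\sigma}\varphi(A)$$
for some real-valued cluster cost $\varphi$. The two exact procedures of Vankadara et al. (2021) minimize such objectives over $K$-partitions.

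- **Kernel k-means (KMN)** minimizes the sum of $\varphi(A)=\sum_{i\in A}\|z_i-\bar z_A\|^2$.
- **Kernel k-center (CTR)** minimizes the maximum of $\varphi(A)=\max_{i\in A}\|z_i-\bar z_A\|$.

Our matching algorithm, MAT, is described in Section 4.

**Main results.** We begin with the lower bound.

**Theorem 1 (Impossibility of efficient recovery below $2\sqrt3$).** *Fix $\zeta>0$, $0<c<2\sqrt3$ and $0<\epsilon<1/4$. There are a polynomial $p$ and a family $\mathfrak L$ of mixing measures on $\mathbb R^2$ with the following properties.*

*(a) Each $\Lambda\in\mathfrak L$ satisfies (1), and its weights differ by a factor of at most $3/2$. If $\Lambda$ has $K$ components and $n\ge p(K)$, then the following holds with probability at least $1-1/n$. For every Gaussian kernel of bandwidth at least $\zeta$, the planted partition is $c$-separated about its means and is the unique optimum of both KMN and CTR.*

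*(b) Let $q\ge p$ be a polynomial. Suppose that a randomized polynomial-time algorithm, given $K$ and $q(K)$ samples from any $\Lambda\in\mathfrak L$, has misclassification rate at most $1/4-\epsilon$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

The algorithm in (b) sees the raw sample, so a different kernel or bandwidth does not help it. The next result shows that the constant cannot be increased.

**Theorem 2 (Sufficient separation for every decomposable objective).** *For any kernel, any decomposable objective $\Phi$ and $2\le K\le n$, MAT returns a $K$-partition $\widehat\sigma$ such that*
$$\Phi(\widehat\sigma)\le\Phi(\sigma)\qquad\text{for every $2\sqrt3$-separated $K$-partition }\sigma .$$
*It uses $O(n^3+K^4\log K)$ operations and $O(K^2)$ evaluations of $\varphi$. In particular, it returns an optimum whenever some optimum is $2\sqrt3$-separated.*

No assumption is made on the dimension, the cluster sizes or the positions of the points inside their balls. The radius need not be known. Besides KMN and CTR, the theorem covers k-center with free centers and the sum of radii, as well as penalties on the size or composition of individual clusters.

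Below the threshold, even approximate optimization is hard.

**Theorem 3 (Necessary separation for approximate optimization).** *There is an absolute constant $\theta>0$ with the following property. Fix $0<c<2\sqrt3$. Consider rational points in Euclidean space, with the linear kernel, under the promise that every optimal $K$-partition is $c$-separated about its means. It is NP-hard to find*

*(a) a k-center solution within a factor $1.7$ of the optimum, even in the plane, whether the centers are free or are the cluster means;*

*(b) a k-means solution within a factor $1+\theta$ of the optimum, when the dimension is part of the input.*

The proofs are in the appendix. Both sides of the threshold come from one configuration. Let $u_1,u_2,u_3$ be unit vectors at $120^\circ$. They can form one cluster of radius 1 about the origin. They can also belong to three clusters of radius 1 with centers $2u_1,2u_2,2u_3$, which are exactly $2\sqrt3$ apart. Below the threshold, this choice encodes exact cover by 3-sets. Above it, a ball meets at most two clusters, and we now show that only a matching problem remains.

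## 4 FROM SEPARATED CLUSTERINGS TO PERFECT MATCHINGS

**Lemma 1 (The closest two of three points stay together).** *Let $\sigma$ be $2\sqrt3$-separated with radius $r$. If three of the feature vectors lie in some ball of radius $r$, then every closest pair among them lies in one cluster of $\sigma$.*

This suggests a dissimilarity defined through triples. Let $\operatorname{rad}$ denote the radius of the smallest enclosing ball, and put
$$\tau(i,j)=\min\big\{\operatorname{rad}(z_i,z_j,z_l):\ l\ne i,j,\ \ \|z_i-z_j\|\le\min(\|z_i-z_l\|,\|z_j-z_l\|)\big\},$$
with $\min\varnothing=\infty$.

**The matching algorithm MAT.**

- Run single linkage with $\tau$. That is, process all pairs in increasing order of $\tau$, breaking ties arbitrarily, and merge the blocks containing each pair. Let $\Pi_m$ be the partition obtained when $m$ blocks remain.
- For each $m$ with $K\le m\le\min(n,2K)$, form a graph on the blocks of $\Pi_m$ and $2K-m$ blank vertices. Join blocks $A,B$ with weight $\varphi(A\cup B)$, and join $A$ to every blank with weight $\varphi(A)$. Blanks are not joined to each other.
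- In each graph find a perfect matching of least total weight, or least maximum weight, according to $\Phi$. Its $K$ edges define $K$ clusters. Return the best partition found.

**Theorem 4 (One hierarchy describes all separated partitions).** *For every $2\sqrt3$-separated $K$-partition $\sigma$ there is an $m\in[K,2K]$ such that each cluster of $\sigma$ is the union of one or two blocks of $\Pi_m$.*

The hierarchy depends on neither $K$ nor the objective. This is why one algorithm handles all the objectives in Theorem 2.

## 5 CONSISTENCY IN POLYNOMIAL TIME

Vankadara et al. (2021) turn a partition $\widehat\sigma$ into the estimator
$$\widehat\Lambda=\sum_{A\in\widehat\sigma}\frac{|A|}{n}\,\delta_{\frac1{|A|}\sum_{i\in A}\psi_i}.$$
In proving their Theorem 5, they show that for $\widehat\sigma=\sigma^*$ it converges in probability to $\Lambda$ in the Wasserstein distance.

**Theorem 5 (Consistency of MAT).** *Let $\Lambda$ satisfy (1) with $c=2\sqrt3$, and use the kernel $g_{4\beta^2+\zeta}$. Suppose that $\sigma^*$ is the unique optimum of KMN, or of CTR, with probability tending to one. Then MAT with the same objective returns $\sigma^*$ with probability tending to one, and the associated estimator of $\Lambda$ is consistent.*

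By Theorem 1, no polynomial-time algorithm can similarly reproduce these optima at a smaller constant, unless $\mathrm{NP}=\mathrm{RP}$.

Theorem 5 applies to the example that Vankadara et al. (2021) use against linkage and farthest-first k-means. That example has four very short intervals at $0$, $s$, $2s-\kappa$ and $3s-\kappa$, with $\kappa\ll s\ll\sqrt\zeta$, and its separation ratio is close to 4. Every 2-partition other than the planted one has a cluster containing two points at distance at least about $2s$. The planted partition is therefore the unique optimum of CTR, and MAT recovers it.

## 6 DISCUSSION AND FUTURE WORK

A recovery guarantee for a clustering objective requires that the optimum be correct and that it be computable. Our results determine the separation needed for the second requirement. They do not say that separation $2\sqrt3$ makes the optimum correct. For k-means, Theorem 1 of Vankadara et al. (2021) shows that no constant does.

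**Number of components.** The lower bounds need $K$ to grow. They do not exclude algorithms whose running time is exponential in $K$.

**Bandwidth.** The hard mixtures are small compared with the bandwidth, so the Gaussian kernel is nearly linear on them. The threshold may be lower if the cluster radius in feature space is bounded away from zero, or if the kernel is not smooth.

**Outliers.** One outlier can cause a wrong merge in MAT. We do not know the threshold when a small fraction of the points may lie outside the separated balls.

## A Sufficient separation (Proofs of Lemma 1 and Theorems 2, 4 and 5)

### A.1 Proof of Lemma 1

If $r=0$, the three vectors coincide with one center and lie in one cluster. Otherwise scale so that $r=1$, and move the center of the ball to the origin. Every cluster that meets the ball then has a center of norm at most 2.

The three points cannot lie in three different clusters, since the centers would satisfy
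$$36<\sum_{k<l}\|a_k-a_l\|^2=3\sum_k\|a_k\|^2-\Big\|\sum_ka_k\Big\|^2\le36 .$$
If they lie in one cluster there is nothing to prove.

In the remaining case, two of them, $x$ and $y$, have center $a$, and the third, $z$, has center $a'\ne a$. Then $\|a\|>2\sqrt3-2>\sqrt2$, so
$$\|x-a/2\|^2=\tfrac12\big(\|x\|^2+\|x-a\|^2\big)-\tfrac14\|a\|^2<\tfrac12 .$$
The same holds for $y$, and hence $\|x-y\|<\sqrt2$. Points in different clusters are more than $2\sqrt3-2>\sqrt2$ apart. Thus $\{x,y\}$ is the only closest pair. ∎

### A.2 Proof of Theorem 4

Let $r$ be the radius in Definition 2.1, and join $i$ and $j$ when $\tau(i,j)\le r$. These pairs form an initial segment of the order used by MAT. The connected components therefore form some $\Pi_m$. By Lemma 1, each component lies inside one cluster.

Suppose a cluster contained three components, and choose a point from each. These points lie in a ball of radius $r$. A closest pair among them has $\tau\le r$ and lies in one component, a contradiction. So each cluster consists of one or two components, and $K\le m\le2K$. ∎

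### A.3 Proof of Theorem 2

The perfect matchings of the graph built from $\Pi_m$ give exactly the $K$-partitions whose clusters are unions of one or two blocks. The weight of a matching is the value of $\Phi$. By Theorem 4, MAT minimizes over a family that contains every $2\sqrt3$-separated $K$-partition.

If a triple has squared side lengths $a\le b\le s$, its squared enclosing radius is $s/4$ when $s\ge a+b$. Otherwise it is $abs/(2ab+2as+2bs-a^2-b^2-s^2)$. So $\tau^2$ and the hierarchy can be computed in $O(n^3)$ operations.

The levels used are nested and contain at most $3K$ distinct blocks in total, so $O(K^2)$ costs are needed. There are at most $K+1$ graphs, each on $2K$ vertices. Edmonds' algorithm finds a minimum-weight perfect matching in $O(K^3)$ operations (Lawler, 1976). Binary search over the edge weights handles the maximum. ∎

### A.4 Proof of Theorem 5

With probability tending to one, $\sigma^*$ is both $2\sqrt3$-separated and the unique optimum. On this event Theorem 2 gives $\widehat\sigma=\sigma^*$. The estimator then equals the consistent estimator built from $\sigma^*$. ∎

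## B Separated configurations that encode exact covers

### B.1 Exact cover by 3-sets

An instance of X3C consists of a set $U$ and a family of 3-element subsets. A solution is a subfamily that covers every element exactly once. The instance is *planar* if its element–set incidence graph is planar. We assume that $3$ divides $|U|$ and that every element lies in some set, since otherwise there is no solution. We use four published results.

- **(F1)** There is a polynomial-time reduction from SAT to planar X3C that preserves the number of solutions (Hunt et al., 1998, Theorems 3.2 and 3.8, after the standard parsimonious reduction to 3SAT).
- **(F2)** Suppose a randomized polynomial-time algorithm rejects all unsatisfiable formulas and accepts each uniquely satisfiable formula with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- **(F3)** There are constants $B$ and $\theta_0>0$ for which the following is NP-hard. Given an X3C instance with every element in at most $B$ sets, decide whether it has a solution or every disjoint subfamily misses at least $\theta_0|U|$ elements (Petrank, 1994, for bounded 3-dimensional matching).
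- **(F4)** A planar graph of maximum degree at most 4 can be drawn, in polynomial time, in a square grid of polynomial size, with its edges as internally disjoint grid paths (Valiant, 1981; Tamassia and Tollis, 1989).

**Splitting elements.** We may assume that every element lies in at most three sets. If $e$ lies in four or more, replace it by a new element $e'$ in two of them. In the planar case choose two that are consecutive around $e$. Add new elements $a,b$ and the sets $\{e,a,b\}$ and $\{e',a,b\}$.

If $a$ is covered exactly once, exactly one of the new sets is used. Exactly one of $e,e'$ is then left for the old sets to cover. So this step preserves the number of solutions. It also preserves planarity and lowers the degree of $e$. We repeat it as needed.

### B.2 Drawings

A *good drawing* of the incidence graph places its nodes in Euclidean space and represents its edges by internally disjoint simple polygonal paths, called *wires*, subject to two conditions.

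- **(D1)** Segments with a common endpoint meet at an angle of at least $120^\circ$. Segments without a common endpoint are more than 4 apart.
- **(D2)** Every segment has integer length at least 20. This length is $1$ modulo 4 for a segment at a set node, and $0$ modulo 4 for every other segment.

The three unit directions at a set node have pairwise inner products at most $-1/2$. They therefore sum to zero and meet at exactly $120^\circ$.

**Lemma 2 (Good drawings exist).** *Let every element lie in at most three sets. The following can be computed in polynomial time, to any polynomial number of bits.*

*(a) For a planar instance, a good drawing in $\mathbb R^2$ of polynomial length and diameter. For any fixed $\delta_0>0$, a prescribed wire can be given at least a $1-\delta_0$ fraction of the total length.*

*(b) For any instance, a good drawing in dimension $O(|U|)$ of total length $O(|U|)$.*

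*Proof.* (a) Start from the drawing in (F4). To lengthen a prescribed wire, dilate the drawing by $4M$. Reroute part of that wire as a comb of length at least $M^2$ inside an adjacent empty $4M\times4M$ cell. The other wires grow only by the factor $4M$. The steps below change lengths by bounded factors, so a polynomial $M$ suffices.

Contracting all edges of one direction in the hexagonal lattice gives the square grid. Each grid vertex corresponds to a contracted edge, and each end of that edge carries two of the four grid edges. Lift the grid edges of the drawing, and keep a contracted edge when both of its ends are used. A grid vertex of degree three lifts to one vertex of degree three and one of degree two. We obtain a subdivision of the incidence graph inside the hexagonal lattice. Give this lattice side length 100.

Finally, modify each lattice edge that leaves a set node. Keep its first 29 units and its last 32 units. Replace the 39 units between them by the two legs, of length 20 each, of an isosceles triangle. This gives (D2).

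The new turning angles are below $26^\circ$, and the detour stays within distance 5 of the lattice edge. Non-consecutive segments on one modified edge have projections onto that edge at least $19.5$ apart. The detour begins and ends at least 29 from the ends of the edge, and disjoint lattice edges are at least 100 apart. This gives (D1).

(b) Give each node $v$ its own three coordinates. These consist of a unit vector $e_v$ and an orthogonal plane containing three unit vectors at $120^\circ$, one for each wire at $v$. Place $v$ at $P_v=Re_v/\sqrt2$, so that distinct nodes are at distance $R$.

Consider a wire from a set node $v$ to an element node $w$, with assigned directions $u$ and $u'$. Put $f=(P_w-P_v)/R$, so that $u,u',f$ are orthonormal. Use the path through
$$P_v,\quad P_v+101u,\quad P_v+101u+50\sqrt2\,(u+f),\quad P_w+100u'+50\sqrt2\,(u'-f),\quad P_w+100u',\quad P_w .$$
Its segments have lengths $101,100,\ell,100,100$, where $\ell$ depends only on $R$. As $R\to\infty$, all turning angles tend to $45^\circ$, and $\ell$ tends continuously to infinity. Fix a large constant $R$ for which $\ell$ is a multiple of 4.

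Along a wire the $f$-coordinate is nondecreasing, and it increases by more than 70 on each of the three inner segments. So non-consecutive segments of one wire are more than 4 apart.

Projection onto the plane of a node sends the wires at that node into their own rays, and all other wires to the origin. Hence a point whose projection has norm $h$ is at distance at least $h$ from every other wire. Every point of an inner segment has $h>80$ for one of the two ends of its wire. So two different wires come within distance 4 only on their end segments at a common node. ∎

### B.3 Vertices and tiles

Fix a good drawing. On each wire place *vertices* $v_0,v_1,\dots,v_{2l}$ at arclengths $1,3,\dots,4l+1$ from the set node. The last vertex is the element node, which is shared by the wires ending there. By (D2), every bend is a vertex of even index. Bends and element nodes are called *joints*. Let $V$ be the set of vertices and $N=|V|$.

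A *tile* is either a pair of consecutive vertices of a wire, or the triangle formed by the three vertices $v_0$ at a set node. Two vertices are *adjacent* if they lie in a common tile. The tiles are exactly the maximal cliques of this adjacency graph. A *tiling* is a partition of $V$ into tiles.

Give a vertex weight $w(v)=1/3$ if its index is even, and $w(v)=2/3$ if it is odd. Every tile has weight 1. Put
$$K=\sum_{v\in V}w(v).$$
This is an integer: a wire without its last vertex has weight $l$, and the element nodes have total weight $|U|/3$. Note also that $N\le3K$.

**Lemma 3 (Tilings).** *Every tiling has $K$ tiles, and any $K$ tiles that cover $V$ form a tiling. Tilings correspond bijectively to solutions of the X3C instance.*

*Proof.* The first two claims follow by adding weights.

Suppose that every vertex of a wire is covered exactly once. If the triangle at its set node is used, the wire must use $v_1v_2,v_3v_4,\dots,v_{2l-1}v_{2l}$, and it covers its element node. Otherwise it must use $v_0v_1,v_2v_3,\dots,v_{2l-2}v_{2l-1}$, and it does not cover its element node. Thus a choice of triangles extends to a tiling, necessarily in one way, exactly when the corresponding sets cover each element once. ∎

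**Lemma 4 (Distances).**

*(a) Every vertex of a tile is at distance 1 from the centroid of the tile.*

*(b) Centroids of disjoint tiles are at least $2\sqrt3$ apart.*

*(c) Non-adjacent vertices are at least $2\sqrt3$ apart. They are at least $\sqrt{13}$ apart unless both are neighbors of the same joint.*

*(d) A vertex outside a tile is at distance more than $2.4$ from its centroid.*

*Proof.* Part (a) is immediate. For (b) and (c), the distance is at least 4 if the two points lie on one segment, or on segments without a common endpoint. Otherwise they are at distances $s,t>0$ from a common endpoint, and their squared distance is at least $s^2+st+t^2$. The cases are as follows.

| Common endpoint | Points | Possible $s,t$ | Squared distance at least |
|---|---|---|---|
| set node | centroids of disjoint tiles | even | 12 |
| set node | non-adjacent vertices | odd, not both 1 | 13 |
| joint | centroids of disjoint tiles | odd, not both 1 | 13 |
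| joint | non-adjacent vertices | even | 12 if $s=t=2$, otherwise 28 |

For (d), a tile is a maximal clique, so it contains a vertex not adjacent to the given one. Parts (a) and (c) give distance at least $2\sqrt3-1>2.4$. ∎

### B.4 A certificate for k-means

By Lemma 4(a), every tiling has k-means cost $N$. The next lemma controls all solutions whose cost is close to this value.

**Lemma 5 (Stability of the k-means cost).** *Let $y_1,\dots,y_K$ be arbitrary points. Put $h_v=\min_k\|v-y_k\|$ and $E=\sum_vh_v^2-N$. Call $y_k$ stray if it is farther than $1/10$ from every tile centroid. Then*
$$E\ \ge\ \tfrac1{50}\,\#\{k:y_k\text{ is stray}\}+\tfrac45\,\#\{v:h_v\ge2\}. \tag{2}$$
*If $E<1/50$, there is a tiling $T_1,\dots,T_K$ such that each $y_k$ is within $1/10$ of the centroid of $T_k$.*

*Proof.* Put $\alpha_v=1+3.3\,w(v)$, which equals $2.1$ or $3.2$. Define
$$F(y)=\sum_{v}\big(\alpha_v-\|v-y\|^2\big)_+ ,$$
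and let $S$ be the set of vertices that contribute a positive term. We bound $F(y)$ in four cases.

- If $|S|\le1$, then $F(y)\le3.2$.
- If $S$ consists of two vertices of a triangle, they are $\sqrt3$ apart. So $F(y)\le4.2-3/2=2.7$.
- If $S$ is a tile with centroid $m$, then $\sum_{v\in S}\alpha_v=|S|+3.3$. Lemma 4(a) gives $F(y)=3.3-|S|\,\|y-m\|^2$.
- Suppose $S$ is not a clique. Its diameter is below $2\sqrt{3.2}<\sqrt{13}$. By Lemma 4(c), it contains two neighbors of a joint $x$. Applying Lemma 4(c) to both of them shows that every other member of $S$ is $x$ or a neighbor of $x$. Let $j\in\{2,3\}$ be the number of neighbors in $S$. They are pairwise at least $2\sqrt3$ apart, so their squared distances to $y$ sum to at least $\frac1j\binom j2\cdot12=6(j-1)$. Hence $F(y)\le2.1+3.2j-6(j-1)\le2.5$.

So $F\le3.3$ everywhere, and $F\le3.3-1/50$ at stray points. We also have
$$\sum_v\alpha_v=N+3.3K,\qquad \sum_v(\alpha_v-h_v^2)_+\le\sum_kF(y_k).$$
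Summing the identity $h_v^2=\alpha_v-(\alpha_v-h_v^2)_++(h_v^2-\alpha_v)_+$ over $v$ gives
$$E\ge\sum_k\big(3.3-F(y_k)\big)+\sum_v(h_v^2-\alpha_v)_+ ,$$
which implies (2).

If $E<1/50$, each $y_k$ is within $1/10$ of the centroid of some tile $T_k$, and every vertex is within $2.1$ of one of these centroids. By Lemma 4(d) the tiles cover $V$. By Lemma 3 they form a tiling. ∎

## C Impossibility of efficient recovery (Proof of Theorem 1)

Let $\delta_0>0$ be a sufficiently small constant, depending on $c$ and $\epsilon$. All constants in $O(\cdot)$ below are absolute.

### C.1 The mixtures

Take a planar X3C instance with every element in at most three sets, and prescribe one wire. Construct $V$ from the drawing in Lemma 2(a). Put $\delta=\delta_0/N$.

For each vertex $v$ choose an axis-parallel square $Q_v$ with dyadic corners inside the disc of radius $\delta$ about $v$. All squares have the same side, a power of 2 comparable to $\delta$. Let $D$ be a polynomial bound on the diameter of their union. Let $t$ be the largest power of 2 with $t^2D^4\le\zeta\delta^2$.

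Let $\Gamma$ be the uniform distribution on $\bigcup_vtQ_v$. It can be sampled in polynomial time without solving the instance.

If the instance has exactly one solution, let $\mathcal T$ be its unique tiling. For $T\in\mathcal T$, let $\gamma_T$ be uniform on $\bigcup_{v\in T}tQ_v$, with weight $|T|/N$. This mixing measure has $K$ components and mixture $\Gamma$, and each weight is $2/N$ or $3/N$. Let $\mathfrak L$ consist of all mixing measures obtained in this way.

Call a sample *balanced* if every square receives between $(1-\delta)n/N$ and $(1+\delta)n/N$ points. By Chernoff's bound, this fails with probability at most $2N\exp(-\delta_0^2n/(3N^3))$. Since $N\le3K$, this is at most $1/n$ for all $n\ge p(K)=CK^4$, where $C$ is a large constant depending on $\delta_0$.

### C.2 Comparing the kernel with Euclidean distance

We describe points in the coordinates before multiplication by $t$. Let $P,Q$ be probability measures on the union of the squares, with Euclidean means $m_P,m_Q$, and let $\nu=P-Q$. For a bandwidth $\eta\ge\zeta$, define the rescaled MMD by
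$$d(P,Q)^2=\frac{\eta}{2t^2}\iint e^{-t^2\|x-y\|^2/\eta}\,d\nu(x)\,d\nu(y).$$
The rescaling changes neither separation nor the optimal partitions.

We have $0\le e^{-s}-1+s\le s^2/2$ for $s\ge0$. The measure $\nu$ has mass zero and total variation at most 2, and $\iint\|x-y\|^2\,d\nu\,d\nu=-2\|m_P-m_Q\|^2$. Therefore
$$\big|d(P,Q)^2-\|m_P-m_Q\|^2\big|\le t^2D^4/\eta\le\delta^2,$$
and so
$$\big|d(P,Q)-\|m_P-m_Q\|\big|\le\delta. \tag{3}$$
Applied to point masses and empirical measures of clusters, (3) controls all distances between feature vectors and their cluster means.

### C.3 Proof of part (a)

Fix a balanced sample.

**Separation.** The Euclidean mean of each planted cluster is within $O(\delta)$ of the centroid of its tile. By Lemma 4(a), Lemma 4(b) and (3), the planted radius in feature space is $1+O(\delta)$, and the cluster means are at least $2\sqrt3-O(\delta)$ apart. For small $\delta_0$ this gives $c$-separation about the means, with a margin independent of $n$.

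As $\beta\to0$, the factor relating these distances to the distances $\rho$ in (1) tends to a positive constant. Since also $\rho(\widehat\gamma_k,\gamma_k)\to0$ in probability, (1) holds.

**CTR.** Consider a $K$-partition whose radius is at most the planted radius. By (3), the vertices whose squares meet a given cluster are pairwise within $2+O(\delta)<2\sqrt3$. By Lemma 4(c) they lie in one tile. The resulting $K$ tiles cover $V$, so by Lemma 3 they form the tiling $\mathcal T$. Each cluster thus lies inside a different planted cluster, and the partition is $\sigma^*$.

**KMN.** Let $\sigma$ be optimal, and let $d_i$ be the rescaled feature distance from point $i$ to the mean of its cluster. Comparison with $\sigma^*$ gives $\frac1n\sum_id_i^2\le1+O(\delta)$.

Let $y_1,\dots,y_K$ be the Euclidean cluster means of $\sigma$, and define $h_v$ as in Lemma 5. If point $i$ lies in $Q_v$, then $h_v\le d_i+2\delta$ by (3). Since the sample is balanced,
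$$\frac{1-\delta}{N}\sum_vh_v^2\le\frac1n\sum_i(d_i+2\delta)^2\le1+O(\delta).$$
Hence $E\le O(\delta N)=O(\delta_0)<1/50$. By Lemma 5, the $y_k$ are within $1/10$ of the centroids of the $K$ tiles $T_k$ of $\mathcal T$.

A point generated by $\gamma_{T_k}$ is then at feature distance at most $1.1+2\delta$ from the $k$th mean of $\sigma$. By Lemma 4(d), it is at distance at least $2.3-2\delta$ from every other mean. An optimal k-means partition assigns each point to a nearest mean. Indeed, a point assigned otherwise is not alone in its cluster, and moving it lowers the cost. So $\sigma=\sigma^*$. ∎

### C.4 Proof of part (b)

Suppose the algorithm exists. Take a planar X3C instance with exactly one solution, split its elements as in B.1, and let $S$ be one of its sets. We show how to decide whether $S$ belongs to the solution.

Prescribe a wire $v_0,\dots,v_{2l}$ at $S$ and build $\Gamma$. By Lemma 2(a), $2l\ge(1-O(\delta_0))N$. Draw $n=q(K)$ points and run the algorithm. Let $I$ be the set of sample points that lie in the squares of this wire.

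By the proof of Lemma 3, the restriction of $\sigma^*$ to $I$ is one of two known partitions. They group the squares as
$$\pi_1:\ \{v_0\},\{v_1,v_2\},\dots,\{v_{2l-1},v_{2l}\},\qquad \pi_0:\ \{v_0,v_1\},\dots,\{v_{2l-2},v_{2l-1}\},\{v_{2l}\}.$$
The first occurs exactly when $S$ is in the solution. Each has $l+1$ clusters, and a cluster of $\pi_1$ shares at most one square with a cluster of $\pi_0$. On a balanced sample, therefore,
$$\operatorname{dist}(\pi_0,\pi_1)\ge\big[(2l+1)(1-\delta)-(l+1)(1+\delta)\big]\frac nN\ge\Big(\frac12-O(\delta_0)\Big)n>\Big(\frac12-2\epsilon\Big)n .$$

Restriction to $I$ does not increase $\operatorname{dist}$. If the output has misclassification rate at most $1/4-\epsilon$, its restriction is thus strictly closer to the correct one of $\pi_0,\pi_1$. Choosing the closer partition decides whether $S$ is in the solution with probability at least $2/3-1/n>0.6$.

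Repeat this test, take majorities, and do so for every set $S$. This finds the solution with probability at least $1/2$ in polynomial time.

On an arbitrary instance, run the same procedure with the same time limit, and accept only if the resulting subfamily is an exact cover. Unsolvable instances are always rejected. By (F1) and (F2), $\mathrm{NP}=\mathrm{RP}$. ∎

## D Necessary separation for approximate optimization (Proof of Theorem 3)

In both parts the input has one rational point within $\delta=\delta_0/N$ of each vertex, where $\delta_0$ is a sufficiently small constant depending on $c$. By Lemma 4, every tiling gives a partition that is $c$-separated about its means, with radius $1+O(\delta)$ and k-means cost $N(1+O(\delta))$.

### D.1 Proof for k-center

Use a planar instance and Lemma 2(a), and suppose the instance is solvable. In any solution within a factor $1.7$ of the optimum, the vertices of each cluster are pairwise within $3.4+O(\delta)<2\sqrt3$. This holds for free centers and for cluster means. By Lemmas 4(c) and 3, the solution is a tiling.

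In particular, the promise holds, and an approximate solution yields an exact cover. Since the cover can be checked, this decides planar X3C, which is NP-hard by (F1). ∎

### D.2 Proof for k-means

Start from an instance in (F3). Given a subfamily, call an element *bad* if it is not covered exactly once. Deleting every set that contains a bad element leaves a disjoint subfamily that misses at most $3B$ elements per bad element. So in a negative instance, every subfamily has at least $\theta_0|U|/(3B)$ bad elements.

The splitting in B.1 replaces each element by a group of at most $3B$ elements. If no member of the group is bad, the old sets cover the original element exactly once. After splitting, every subfamily of a negative instance therefore still has a constant fraction of bad elements.

Apply Lemma 2(b), which gives $N=O(|U|)$. There is thus an absolute constant $\theta_1>0$ such that, in a negative instance, every subfamily has at least $\theta_1N$ bad elements.

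**Solvable instances.** The optimal cost is at most $N(1+O(\delta))$. The KMN argument in C.3, with one point per vertex, shows that every optimal partition is a tiling. So the promise holds.

**Negative instances.** Take any $K$ centers, and define $E$ as in Lemma 5. For each center that is not stray, select a tile whose centroid is within $1/10$ of it.

By Lemma 4(d), a vertex in no selected tile either has $h_v\ge2$ or is within distance 2 of a stray center. By (D1), a ball of radius 2 contains $O(1)$ vertices. Hence (2) shows that $O(E)$ vertices are uncovered.

The selected tiles have total weight at most $K$, counted with multiplicity. So the vertices covered more than once have total weight at most that of the uncovered vertices. In all, $O(E)$ vertices are not covered exactly once.

Now choose the sets whose triangles are selected. If every vertex on the wires of an element is covered exactly once, the proof of Lemma 3 shows that this element is not bad. Each vertex lies on the wires of only one element. So there are $O(E)$ bad elements, and $E\ge\theta_2N$ for an absolute constant $\theta_2>0$.

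Every partition of the rounded points therefore costs at least $(1+\theta_2-O(\delta))N$. Take $\theta=\theta_2/2$. For small $\delta_0$, the cost of a $(1+\theta)$-approximate solution distinguishes the two cases of (F3). ∎
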